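\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\tra}{\mathsf{T}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the coincidence theorem for\\
Constrained Generalised Discrete Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Ferrante and Ntogramatzidis: the closed-loop matrices of all symmetric solutions of a constrained generalised discrete algebraic Riccati equation have the same generalised eigenspace at zero, and the solutions agree on it. The proof consists of one identity and a rank count. It needs the Popov matrix to be symmetric, but not positive semidefinite. The same identity gives the order reduction of the generalised Riccati difference equation, provided that the constrained algebraic equation has a solution and the iterates satisfy the kernel constraint. The latter condition is automatic for positive semidefinite weights.
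\end{abstract}

\section{Introduction}

In discrete-time Linear Quadratic (LQ) control, the inputs $u_t\in\real^m$ of a system
\[
x_{t+1}=A\,x_t+B\,u_t,\qquad A\in\real^{n\times n},\quad B\in\real^{n\times m},
\]
are chosen so as to minimise, for a given $x_0$, the cost
\[
\sum_{t=0}^{T-1}\mat{x_t^\tra & u_t^\tra}\Pi\mat{x_t\\ u_t}+x_T^\tra P\,x_T,
\qquad \Pi\defi\mat{Q&S\\ S^\tra&R}.
\]
The Popov matrix $\Pi$ and the terminal weight $P$ are real and symmetric, and we write $\Sigma=(A,B,\Pi)$. When $\Pi\ge0$ and $P\ge0$, the minimum equals $x_0^\tra X_0\,x_0$, see \cite{RS}, where $X_0$ is produced by the Generalised Riccati Difference Equation GRDE($\Sigma$)
\begin{equation}\label{grde}
X_t=\gR(X_{t+1})\quad(0\le t<T),\qquad X_T=P.
\end{equation}
Here, with $\dagger$ standing for the Moore--Penrose pseudo-inverse,
\[
\gR(X)\defi Q+A^\tra XA-(A^\tra XB+S)(R+B^\tra XB)^\dagger(B^\tra XA+S^\tra).
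\]

Ferrante and Ntogramatzidis \cite{FN} reduced the order of (\ref{grde}) by studying the associated constrained algebraic equation. Their main theorem \cite[Theorem 4.1]{FN}, stated for $\Pi\ge0$, concerns the generalised eigenspace $\gU$ at zero of the closed-loop matrix of a solution. It asserts that all solutions agree on $\gU$, and that every solution gives the same $\gU$. This extends the work of Ferrante \cite{F} and of Ferrante and Wimmer \cite{FW} on the standard equation. A later paper \cite{NF} reduces the constrained algebraic equation iteratively, again for $\Pi\ge0$, and recalls the invariance of the Jordan structure at zero as a known fact.

The proof in \cite{FN} has two substantial ingredients. The first is a formula for the difference of two solutions, obtained from an identity quoted from \cite[p.~382]{AFIJ} by a computation with pseudo-inverses. The second is the theorem that $\ker(R+B^\tra XB)$ is the same for all solutions $X$. This is imported from \cite{FN13}, where it is proved for $\Pi\ge0$ within a geometric theory that draws on Stein equations and spectral factorisation. The two are then combined in an adapted basis.

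Our aim is a proof that needs neither quoted result and no change of basis. The idea is to write the difference formula for \emph{every} stationary input, rather than only for the one selected by the pseudo-inverse. In this form it follows from a single block multiplication. A rank count then shows that, at any state where two solutions agree, they have the same set of stationary inputs, so the pseudo-inverse selects the same input for both. This gives the whole of \cite[Theorem 4.1]{FN}, for any symmetric $\Pi$, in Section~\ref{secmain}. Section~\ref{secgrde} recovers \cite[Theorem 5.1]{FN} and the reduced difference equation. The steps that have antecedents in the literature are identified in Remark~\ref{credit}.

\section{The Constrained Algebraic Riccati Equation}\label{secprel}

From now on $\Pi$ is only assumed to be symmetric. Following \cite{FN}, we attach to each symmetric $X\in\real^{n\times n}$ the matrices
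\[
R_X\defi R+B^\tra XB,\quad S_X\defi A^\tra XB+S,\quad
K_X\defi R_X^\dagger S_X^\tra,\quad A_X\defi A-BK_X .
\]
Thus $\gR(X)=Q+A^\tra XA-S_XK_X$, and this matrix is symmetric. We call $X$ \emph{admissible} if it is symmetric and $\ker R_X\subseteq\ker S_X$. A \emph{solution} of the Constrained Generalised Discrete Algebraic Riccati Equation CGDARE($\Sigma$) is an admissible $X$ with $X=\gR(X)$, and $A_X$ is its closed-loop matrix.

The set of \emph{stationary inputs} at a state $x\in\real^n$ is
\begin{align}
\gI_X(x)&\defi\{u\in\real^m:\ S_X^\tra x+R_Xu=0\}\nonumber\\
&=\{u\in\real^m:\ S^\tra x+Ru+B^\tra X(Ax+Bu)=0\}.\label{stat}
\end{align}
If $X$ is admissible, taking orthogonal complements gives $\ima S_X^\tra\subseteq\ima R_X$, so this set is non-empty. The pseudo-inverse returns the least-norm solution of a consistent linear system. Hence, for admissible $X$,
\begin{equation}\label{least}
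-K_Xx\ \text{ is the unique element of least Euclidean norm of }\ \gI_X(x).
\end{equation}

\section{The subspace shared by all solutions}\label{secmain}

One preliminary identity is needed.

\begin{lemma}\label{key}
Let $X$ and $Y$ be admissible. For all $x\in\real^n$ and $u\in\gI_X(x)$,
\begin{equation}\label{id}
\bigl(\gR(X)-\gR(Y)\bigr)\,x=A_Y^\tra\,(X-Y)\,(Ax+Bu).
\end{equation}
\end{lemma}

\begin{proof}
Consider the symmetric matrix
\[
M_X\defi\Pi+\mat{A^\tra\\ B^\tra}X\mat{A&B}=\mat{Q+A^\tra XA&S_X\\ S_X^\tra&R_X}.
\]
Both $u$ and $-K_Xx$ lie in $\gI_X(x)$, so $u+K_Xx\in\ker R_X\subseteq\ker S_X$ and $S_Xu=-S_XK_Xx$. This gives the first of the equalities
\begin{equation}\label{block}
M_X\mat{x\\ u}=\mat{\gR(X)\,x\\ 0},\qquad
\mat{I&-K_Y^\tra}M_Y=\mat{\gR(Y)&O}.
\end{equation}
The second is the first, written for $Y$ and the inputs $-K_Yx$, and transposed. Now multiply
\[
M_X-M_Y=\mat{A^\tra\\ B^\tra}(X-Y)\mat{A&B}
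\]
by $\mat{I&-K_Y^\tra}$ on the left and by $\left[\begin{smallmatrix}x\\ u\end{smallmatrix}\right]$ on the right.
\end{proof}

We can now prove the main result. The case $\Pi\ge0$, $k=n$ is \cite[Theorem 4.1]{FN}.

\begin{theorem}\label{main}
Let $\Pi$ be symmetric, and let $X$ and $Y$ be solutions of CGDARE($\Sigma$). For every $k\ge1$,
\begin{enumerate}
\item $(X-Y)\ker (A_X)^k=\{0\}$;
\item $\ker (A_X)^k=\ker (A_Y)^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta\defi X-Y=\gR(X)-\gR(Y)$. Taking $u=-K_Xx$ in (\ref{id}) gives
\begin{equation}\label{stein}
\Delta=A_Y^\tra\,\Delta\,A_X .
\end{equation}
Hence $\Delta=(A_Y^\tra)^k\Delta\,(A_X)^k$, which proves \emph{(1)}.

Equation (\ref{stein}) also gives $\rank\Delta\le\rank(A_Y^\tra\Delta)$, so the inclusion $\ker\Delta\subseteq\ker(A_Y^\tra\Delta)$ is an equality. Let $x\in\ker\Delta$ and $u\in\gI_X(x)$. By (\ref{id}) we have $A_Y^\tra\Delta(Ax+Bu)=0$, and therefore
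\begin{equation}\label{next}
\Delta\,(Ax+Bu)=0 .
\end{equation}
We may thus replace $X$ by $Y$ in the condition in (\ref{stat}), so that $u\in\gI_Y(x)$. Exchanging $X$ and $Y$, we conclude that
\begin{equation}\label{same}
\gI_X(x)=\gI_Y(x)\qquad\text{for all }x\in\ker\Delta .
\end{equation}
For such $x$, (\ref{least}) gives $K_Xx=K_Yx$. Hence $A_Xx=A_Yx$, and this vector is again in $\ker\Delta$ by (\ref{next}). It follows that $(A_X)^k$ and $(A_Y)^k$ agree on $\ker\Delta$. By \emph{(1)}, applied to $(X,Y)$ and to $(Y,X)$, both of their kernels lie in $\ker\Delta$. This proves \emph{(2)}.
\end{proof}

Consequently, the subspace $\gU\defi\ker(A_X)^n$ and the least integer $\nu\ge0$ with $\ker(A_X)^\nu=\gU$ are the same for every solution $X$. So are the restrictions to $\gU$ of $X$, $K_X$ and $A_X$, as the proof shows.

\begin{remark}\label{credit}
Formula (\ref{stein}) is known: see \cite[Lemma 2.2]{FW} for the standard equation and \cite[Lemma 4.3]{FN} for CGDARE($\Sigma$). Iterating it to obtain \emph{(1)} is the argument of \cite{FN} without coordinates. The matrix $M_X-\diag(X,O)$ is the usual dissipation matrix. The cancellation of $A_Y^\tra$ leading to (\ref{next}) is, after transposition, a case of Lemma 3.3 in the arXiv version of \cite{FN13}, which is proved there by splitting a matrix into nilpotent and invertible parts. Finally, viewing $\ker(X-Y)$ as an invariant subspace is classical for standard Riccati equations, see \cite{W,LR}. The simplification here comes from allowing an arbitrary stationary input in (\ref{id}), which leads directly to (\ref{same}).
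\end{remark}

\begin{remark}\label{kernel}
For $x=0$, equality (\ref{same}) reads $\ker R_X=\ker R_Y$. The result that \cite{FN} imports from \cite{FN13} is therefore a by-product of the proof, and it holds for indefinite $\Pi$ as well. In that generality, Stoorvogel and Saberi \cite[Theorem 2.4]{SS} proved that $R_X$ and $R_Y$ have the same inertia.
\end{remark}

\section{Reduction of the Riccati Difference Equation}\label{secgrde}

To apply Lemma~\ref{key} to (\ref{grde}), we need the iterates to be admissible. This always holds in the setting of \cite{FN}, as the following standard fact shows.

\begin{lemma}\label{psd}
If $\Pi\ge0$ and $P\ge0$, every $X_t$ in (\ref{grde}) is positive semidefinite and admissible.
\end{lemma}

\begin{proof}
Let $X\ge0$, so that $M_X\ge0$. If $R_Xv=0$, the vector $w=\left[\begin{smallmatrix}0\\ v\end{smallmatrix}\right]$ satisfies $w^\tra M_Xw=0$. Then $M_Xw=0$, and so $S_Xv=0$. Thus $X$ is admissible, and (\ref{block}) gives $\gR(X)=\mat{I&-K_X^\tra}M_X\mat{I&-K_X^\tra}^\tra\ge0$. The claim follows by backward induction from $X_T=P$.
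\end{proof}

In view of this lemma, the next statement contains \cite[Theorem 5.1]{FN}.

\begin{theorem}\label{thgrde}
Let $X_\circ$ be a solution of CGDARE($\Sigma$). Let $X_t$ satisfy (\ref{grde}) with $X_1,\dots,X_T$ admissible, and put $\Delta_t\defi X_t-X_\circ$. Then $\Delta_{T-\tau}\,\gU=\{0\}$ whenever $\nu\le\tau\le T$.
\end{theorem}

\begin{proof}
Lemma~\ref{key}, with $X=X_\circ$, $Y=X_{t+1}$ and $u=-K_{X_\circ}x$, gives
\begin{equation}\label{step}
\Delta_t=A_{X_{t+1}}^\tra\,\Delta_{t+1}\,A_{X_\circ},\qquad 0\le t<T.
\end{equation}
Hence $\Delta_{T-\tau}$ has $(A_{X_\circ})^\tau$ as a right factor, and this factor vanishes on $\gU$ for $\tau\ge\nu$.
\end{proof}

If $\gU=\real^n$, then $X_t=X_\circ$ for $t\le T-\nu$ and nothing remains to be computed. Otherwise, let the columns of $W$ be an orthonormal basis of $\gU^\perp$, and define
\[
Z\defi W^\tra A_{X_\circ}W,\qquad B_2\defi W^\tra B,\qquad \Psi_t\defi W^\tra\Delta_tW .
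\]

\begin{proposition}\label{red}
Under the assumptions of Theorem~\ref{thgrde}, the matrix $Z$ is non-singular and $X_t=X_\circ+W\Psi_tW^\tra$ for $0\le t\le T-\nu$. Moreover, for $0\le t<T-\nu$,
\begin{equation}\label{reduced}
\Psi_t=Z^\tra\Psi_{t+1}Z-Z^\tra\Psi_{t+1}B_2\,\bigl(R_{X_\circ}+B_2^\tra\Psi_{t+1}B_2\bigr)^\dagger B_2^\tra\Psi_{t+1}Z .
\end{equation}
\end{proposition}

\begin{proof}
If $Z\xi=0$, then $A_{X_\circ}W\xi\in\gU$. Thus $W\xi\in\ker(A_{X_\circ})^{n+1}=\gU$, which forces $\xi=0$. For $t\le T-\nu$ the symmetric matrix $\Delta_t$ vanishes on $\gU$, so $\Delta_t=W\Psi_tW^\tra$.

Now fix $t<T-\nu$, and write $Y=X_{t+1}$ and $L=K_Y-K_{X_\circ}$. By (\ref{least}) we have $R_YK_Y=S_Y^\tra$ and $R_{X_\circ}K_{X_\circ}=S_{X_\circ}^\tra$, whence
\[
R_YL=(S_Y-S_{X_\circ})^\tra-(R_Y-R_{X_\circ})K_{X_\circ}=B^\tra\Delta_{t+1}A_{X_\circ}.
\]
Substituting $A_Y=A_{X_\circ}-BL$ in (\ref{step}) and using $R_Y=R_YR_Y^\dagger R_Y$, we obtain
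\begin{equation}\label{quad}
\Delta_t=A_{X_\circ}^\tra\Delta_{t+1}A_{X_\circ}-(R_YL)^\tra R_Y^\dagger\,(R_YL).
\end{equation}
Since $\gU$ is $A_{X_\circ}$-invariant, $W^\tra A_{X_\circ}=ZW^\tra$. Together with $\Delta_{t+1}=W\Psi_{t+1}W^\tra$, this gives $R_YL=B_2^\tra\Psi_{t+1}ZW^\tra$ and $R_Y=R_{X_\circ}+B_2^\tra\Psi_{t+1}B_2$. Multiplying (\ref{quad}) by $W^\tra$ on the left and by $W$ on the right yields (\ref{reduced}).
\end{proof}

\begin{remark}
Equation (\ref{reduced}), of order $n-\dim\gU$, is the reduced equation of \cite{FN} with one correction. The arXiv text has $R+B_2^\tra(W^\tra X_\circ W)B_2$ in place of $R_{X_\circ}=R+B^\tra X_\circ B$. To see that the latter is needed, take
\[
A=\diag(0,1),\qquad B=\mat{1\\ 1},\qquad Q=\diag(1,0),\qquad S=0,\qquad R=1 .
\]
Then $X_\circ=Q$ is a solution with $A_{X_\circ}=A$, and $W=\mat{0&1}^\tra$ gives $Z=B_2=1$. For $\psi\ge0$ one finds $\gR(\diag(1,\psi))=\diag\bigl(1,\psi-\psi^2/(2+\psi)\bigr)$. The constant in the denominator is $R_{X_\circ}=2$, whereas the other expression equals $1$.
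\end{remark}

\section{Concluding remarks}

Two solutions of CGDARE($\Sigma$) have the same stationary inputs at every state where they agree. We derived this from the identity (\ref{id}) and a rank count, and with it the coincidence theorem of \cite{FN} and the invariance of $\ker R_X$, for any symmetric Popov matrix. Positive semidefiniteness was used only in Lemma~\ref{psd}, to ensure that the iterates of the difference equation satisfy the kernel constraint.

\end{document}
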